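# A DIRECT PROOF OF THE SECOND-ORDER EQUIVALENCE FOR PROX-REGULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poliquin and Rockafellar proved that a function $f$ on $\mathbb R^n$ which is prox-regular at $\bar x$ for $\bar v$ is twice epi-differentiable there exactly when an $f$-attentive localization of $\partial f$ is proto-differentiable. A short, self-contained proof is given of this theorem, including its strict version and the formula linking the two derivatives. Subdifferential continuity is not assumed. The proof uses no convex analysis, no form of Attouch's theorem and no regularity of Moreau envelopes; its key step is a telescoping sum. The same framework yields brief proofs of the subgradient characterizations of prox-regularity and, under a global quadratic lower bound, of the local smoothness of the envelopes.

**Keywords.** Prox-regularity, second-order epi-derivatives, proto-derivatives, proximal subgradients, epi-convergence.

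*Mathematics Subject Classification.* Primary 49J52, 49J53; Secondary 90C30.

## 1. Introduction

Second-order information about a function $f:\mathbb R^n\to\overline{\mathbb R}$ can be sought in the epigraphical limits of the quotients

$$\Delta^2_{x,v,t}f(\xi)=\frac{f(x+t\xi)-f(x)-t\langle v,\xi\rangle}{\frac12t^2},\tag{1.1}$$

or in the graphical limits of the quotients

$$\Delta_{x,v,t}T(\xi)=\frac{T(x+t\xi)-v}{t},\tag{1.2}$$

where $T$ is a localization of the subgradient mapping $\partial f$. The first approach suits optimality conditions, and the second suits sensitivity analysis. The paper of Poliquin and Rockafellar [10] culminates in the theorem that the two are equivalent when $f$ is prox-regular [10, Thm. 6.1]. Our purpose is to prove that theorem, in full, by elementary means.

We use the following terminology. A vector $v$ is a *proximal subgradient* of $f$ at $x$, written $v\in\partial_pf(x)$, if $f(x)$ is finite and, for some $s>0$,

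$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac s2|x'-x|^2\tag{1.3}$$

for all $x'$ near $x$. The set $\partial f(x)$ consists of the limits of vectors $v_k\in\partial_pf(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. The *$f$-attentive $\varepsilon$-localization* of $\partial f$ around $(\bar x,\bar v)$ is the mapping $T_\varepsilon$ with

$$\operatorname{gph}T_\varepsilon=\{(x,v)\in\operatorname{gph}\partial f\;:\;|x-\bar x|<\varepsilon,\ |f(x)-f(\bar x)|<\varepsilon,\ |v-\bar v|<\varepsilon\}.$$

We call $f$ *locally l.s.c.* at $\bar x$ if $f(\bar x)$ is finite and $\operatorname{epi}f$ meets some closed neighborhood of $(\bar x,f(\bar x))$ in a closed set.

**Definition 1.1** [10]. *Let $f$ be locally l.s.c. at $\bar x$, and let $\bar v\in\partial f(\bar x)$. Then $f$ is prox-regular at $\bar x$ for $\bar v$, with constants $\varepsilon>0$ and $r>0$, if*

$$f(x')>f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2\quad\text{when }(x,v)\in\operatorname{gph}T_\varepsilon,\ |x'-\bar x|<\varepsilon,\ x'\ne x.\tag{1.4}$$

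For convex $f$, the equivalence of the two approaches was derived by Rockafellar [12] from Attouch's theorem [1]. Poliquin [9] and Levy, Poliquin and Thibault [4] moved beyond convexity by extending Attouch's theorem.

The proof for prox-regular functions in [10] is a reduction to the convex case. The Moreau envelopes of $f$ are shown to be locally $\mathcal C^{1+}$, and then to be locally convex after a quadratic is added. The theorem of [12], adapted to strict derivatives, is applied to them. The conclusion is carried back to $f$ through a criterion from [9] for epi-convergence in terms of envelopes. Attouch's theorem is then invoked again to identify the derivative. The textbook treatment by Rockafellar and Wets [14, Thm. 13.40], which covers the nonstrict assertion for subdifferentially continuous $f$, also relies on envelopes and Attouch's theorem. That is the version quoted in current work such as [3], and we know of no simpler earlier proof.

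None of those steps is needed here. Instead we work with the pairs $(x,v)$ for which (1.3) holds for *every* $x'$. After $f$ has been truncated, these pairs make up $\operatorname{gph}T_\varepsilon$ near $(\bar x,\bar v)$, whichever $s\ge r$ is used. The freedom to increase $s$ drives both halves of the proof. Passing from $s$ to $s+1$ converts convergence of epigraphs into convergence of graphs. Letting $s\to\infty$ after summing (1.3) along a chain shows that the limit graph determines the limit function.

Section 2 describes the truncation. Section 3 uses it to recover the characterizations of prox-regularity in [10, Thm. 3.2]. Section 4 contains three short lemmas about l.s.c. functions with a quadratic lower bound, and Section 5 deduces the main theorem. In Section 6 we return to the envelope results [10, Thms. 4.4, 5.2].

The main theorem depends only on Sections 2 and 4. Sections 3 and 6 shorten the arguments of [10] while keeping their underlying idea, which is to combine existence of minimizers with uniqueness of stationary points.

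## 2. Global Proximal Subgradients

For a proper function $g$ on $\mathbb R^n$ and $s>0$, let $G_s(g)$ be the set of pairs $(x,v)$ such that $g(x)$ is finite and

$$g(x')\ge g(x)+\langle v,x'-x\rangle-\frac s2|x'-x|^2\quad\text{for all }x'\in\mathbb R^n.\tag{2.1}$$

This set grows with $s$. It is the graph of the *level proximal subdifferential* of Rockafellar [13]; see also [5], [15]. Expanding a square shows that

$$(x,\,s(w-x))\in G_s(g)\iff x\text{ minimizes }g+\frac s2|\cdot-w|^2.\tag{2.2}$$

The minimizer is unique exactly when (2.1) is strict for all $x'\neq x$.

Suppose $f$ is locally l.s.c. at $\bar x$, and fix $\varepsilon>0$. For small $b>0$ the point $(\bar x,f(\bar x)-b)$ has a neighborhood missing $\operatorname{epi}f$, so $f$ is l.s.c. at $\bar x$. We can therefore choose $a\in(0,\varepsilon)$ for which

$$C=\{(x,\alpha)\in\operatorname{epi}f\;:\;|x-\bar x|\le a,\ \alpha\le f(\bar x)+a\}$$

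is compact. Let $K$ be the projection of $C$ on $\mathbb R^n$. Define the *truncation* $f_0$ to be $f$ on $K$ and $\infty$ elsewhere. Its epigraph is $C+(\{0\}\times[0,\infty))$. Thus $f_0$ is proper and l.s.c. with compact domain $K$, and $\operatorname{epi}f_0$ agrees with $\operatorname{epi}f$ near $(\bar x,f(\bar x))$.

**Lemma 2.1.** *In this setting, let $\bar v\in\partial f(\bar x)$ and $s>0$. Every pair in $G_s(f_0)$ sufficiently near $(\bar x,\bar v)$ belongs to $\operatorname{gph}T_\varepsilon$.*

**Proof.** For $(x,v)\in G_s(f_0)$, the choice $x'=\bar x$ gives

$$f(x)\le f(\bar x)+\langle v,x-\bar x\rangle+\frac s2|x-\bar x|^2.\tag{2.3}$$

Since $f$ is l.s.c. at $\bar x$, it follows that $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in $G_s(f_0)$. We may therefore assume that $|x-\bar x|$, $|f(x)-f(\bar x)|$ and $|v-\bar v|$ are all less than $a$. Inequality (1.3) holds for $x'\in K$ by hypothesis. It also holds for $x'\notin K$ near $x$, because then $f(x')>f(\bar x)+a$, whereas the right side is near $f(x)<f(\bar x)+a$. Hence $v\in\partial_pf(x)$. $\square$

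## 3. Subgradient Tests for Prox-Regularity

Lemma 2.1 is enough to establish the first-order characterizations.

**Theorem 3.1** [10, Thm. 3.2]. *For $f$ locally l.s.c. at $\bar x$, these conditions are equivalent.*

(a) *$f$ is prox-regular at $\bar x$ for $\bar v$.*

(b) *$\bar v\in\partial_pf(\bar x)$, and for some $\varepsilon>0$ and $r>0$,*

$$\langle v_1-v_0,x_1-x_0\rangle\ge-r|x_1-x_0|^2\quad\text{for all }(x_0,v_0),(x_1,v_1)\in\operatorname{gph}T_\varepsilon.\tag{3.1}$$

(c) *For some $\varepsilon>0$ and $r>0$,*

$$f(x)>f(\bar x)+\langle\bar v,x-\bar x\rangle-\frac r2|x-\bar x|^2\quad\text{when }0<|x-\bar x|<\varepsilon,\tag{3.2}$$

*and, with $\bar z=\bar v+r\bar x$, each $z$ with $|z-\bar z|<\varepsilon$ admits at most one $x$ such that*

$$z-rx\in\partial f(x),\qquad|x-\bar x|<\varepsilon,\qquad|f(x)-f(\bar x)|<\varepsilon.\tag{3.3}$$

**Proof.** (a) $\Rightarrow$ (b). Inequality (1.4) at $(\bar x,\bar v)$ gives $\bar v\in\partial_pf(\bar x)$. To get (3.1), add (1.4) at $(x_0,v_0)$ with $x'=x_1$ to (1.4) at $(x_1,v_1)$ with $x'=x_0$.

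(b) $\Rightarrow$ (c). Let (b) hold with $\varepsilon_0$ and $r_0$. Take $r>r_0$ large, and then $\varepsilon\le\varepsilon_0/(1+r)$ small, so that (3.2) holds. If $|z-\bar z|<\varepsilon$ and $x_0,x_1$ satisfy (3.3), then $(x_i,z-rx_i)\in\operatorname{gph}T_{\varepsilon_0}$. Thus $-r|x_1-x_0|^2\ge-r_0|x_1-x_0|^2$, and $x_0=x_1$.

(c) $\Rightarrow$ (a). By (3.2), $\bar v\in\partial f(\bar x)$. Form the truncation $f_0$ for the given $\varepsilon$, and let $M(z)$ be the nonempty set of minimizers of $f_0+\frac r2|\cdot-z/r|^2$. From (3.2) we have $M(\bar z)=\{\bar x\}$. If $z_k\to\bar z$ and $y_k\in M(z_k)$, lower semicontinuity places every cluster point of $\{y_k\}$ in $M(\bar z)$. As $K$ is compact, $y_k\to\bar x$. By (2.2) and Lemma 2.1, every element of $M(z)$ therefore satisfies (3.3) when $z$ is near $\bar z$.

Now take $\delta\in(0,a)$ small, let $(x,v)\in\operatorname{gph}T_\delta$, and put $z=v+rx$. Then $|z-\bar z|<(1+r)\delta$, and $x$ satisfies (3.3) too. Hence $M(z)=\{x\}$, which gives the inequality in (1.4) for $x'\in K\setminus\{x\}$. If $x'\notin K$ and $|x'-\bar x|<\delta$, the left side of that inequality exceeds $f(\bar x)+a$, while the right side is at most $f(\bar x)+\delta+2\delta(|\bar v|+\delta)$. So (1.4) holds with constants $\delta$ and $r$ once $\delta$ is small enough. $\square$

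## 4. Convergence and Integration

Fix $r>0$, and let $\mathcal F_r$ be the class of l.s.c. functions $g:\mathbb R^n\to\overline{\mathbb R}$ with $g(0)=0$ and $g\ge-\frac r2|\cdot|^2$. Prox-regularity plays no part in this section. For $s>r$, the lower bound yields

$$g(x)+\frac s2|x-w|^2\le\frac s2|w|^2\ \Longrightarrow\ (s-r)|x|^2\le2s\langle x,w\rangle\ \Longrightarrow\ |x|\le\frac{2s}{s-r}|w|.\tag{4.1}$$

The first inequality holds at $x=0$. Consequently $g+\frac s2|\cdot-w|^2$ attains its minimum, and its minimizers are bounded independently of $g\in\mathcal F_r$.

For sets $A_k$, the limits $\liminf A_k$ and $\limsup A_k$ consist of the points whose distance to $A_k$ tends to $0$ along the whole sequence and along some subsequence, respectively. Both are closed, and $A_k$ *converges* when they agree. *Epi-convergence* of $g_k$ to $g$ means convergence of the epigraphs. Equivalently [14, Prop. 7.2], at each $\xi$ one has $\liminf g_k(\xi_k)\ge g(\xi)$ for every sequence $\xi_k\to\xi$, and $g_k(\xi_k)\to g(\xi)$ for some such sequence, called a *recovery sequence*.

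We start with a standard compactness fact.

**Lemma 4.1.** *Every sequence in $\mathcal F_r$ has an epi-convergent subsequence, and $\mathcal F_r$ is closed under epi-limits.*

**Proof.** The functions $\operatorname{dist}(\cdot,\operatorname{epi}g_k)$ are 1-Lipschitz and vanish at the origin. By the Arzelà–Ascoli theorem a subsequence converges pointwise, and the corresponding epigraphs then converge. A limit of epigraphs is closed and stable under upward translation, so it is the epigraph of an l.s.c. function. Here it contains the origin and lies in the epigraph of $-\frac r2|\cdot|^2$. $\square$

The next lemma is the usual argument for convergence of minimizers, as used for subgradients in [1] and [4].

**Lemma 4.2.** *If $g_k\in\mathcal F_r$ epi-converges to $g$, then for every $s\ge r$,*

$$\limsup_kG_s(g_k)\subset G_s(g)\subset\liminf_kG_{s+1}(g_k).$$

**Proof.** Suppose $(\xi_k,\eta_k)\in G_s(g_k)$ tends to $(\xi,\eta)$ along a subsequence. Given $\xi'$, insert a recovery sequence for $\xi'$ in (2.1) and pass to the limit:

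$$g(\xi')\ge g(\xi)+\langle\eta,\xi'-\xi\rangle-\frac s2|\xi'-\xi|^2.$$

The case $\xi'=0$ shows that $g(\xi)$ is finite. This proves the first inclusion.

For the second, let $(\xi,\eta)\in G_s(g)$. Put $w=\xi+\eta/(s+1)$ and $q=\frac{s+1}2|\cdot-w|^2$. Then (2.1) reads

$$(g+q)(y)\ge(g+q)(\xi)+\tfrac12|y-\xi|^2\quad\text{for all }y.$$

Let $\xi_k$ minimize $g_k+q$. These points are bounded by (4.1). Comparison with a recovery sequence for $\xi$ shows that each of their cluster points $y$ has $(g+q)(y)\le(g+q)(\xi)$, hence equals $\xi$. The pairs $(\xi_k,(s+1)(w-\xi_k))\in G_{s+1}(g_k)$ thus converge to $(\xi,\eta)$. $\square$

It remains to recover a function from the sets $G_s$. Results of this kind go back to Moreau [7] for convex functions; for nonconvex functions see [8] and [5]. We sum subgradient inequalities along a chain, as in Rockafellar's integration formula [11, §24], which also underlies the classical proofs of Attouch's theorem (see the account in [2]). The chain is taken equally spaced in Minty's parameter $w=x+v/s$ [6], so that the error terms telescope as well.

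**Lemma 4.3.** *If $g,h\in\mathcal F_r$ and $G_s(g)\subset G_s(h)$ for all $s>r$, then $h\le g$.*

**Proof.** Fix $w$ with $g(w)<\infty$. For $s>r$, let $p_s$ minimize $g+\frac s2|\cdot-w|^2$. We first show that $h(p_s)\le g(p_s)$.

Given $N\ge1$, choose minimizers $\xi_i$ of $g+\frac s2|\cdot-\frac iNw|^2$ for $i=0,\dots,N$, with $\xi_0=0$ and $\xi_N=p_s$. Put $\eta_i=s(\frac iNw-\xi_i)$ and $d_i=\xi_{i+1}-\xi_i$. Each pair $(\xi_i,\eta_i)$ lies in $G_s(g)$, hence in $G_s(h)$. So both functions are finite at each $\xi_i$, and

$$g(\xi_{i+1})-g(\xi_i)\ge\langle\eta_i,d_i\rangle-\frac s2|d_i|^2,\qquad h(\xi_{i+1})-h(\xi_i)\le\langle\eta_{i+1},d_i\rangle+\frac s2|d_i|^2.$$

Subtracting gives

$$(h-g)(\xi_{i+1})-(h-g)(\xi_i)\le\langle\eta_{i+1}-\eta_i+sd_i,\,d_i\rangle=\frac sN\langle w,\xi_{i+1}-\xi_i\rangle.$$

The sum over $i$ is $(h-g)(p_s)\le\frac sN\langle w,p_s\rangle$. Letting $N\to\infty$, we obtain $h(p_s)\le g(p_s)$.

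Next, $g(p_s)+\frac s2|p_s-w|^2\le g(w)$, while $g(p_s)\ge-r|p_s-w|^2-r|w|^2$. Thus $(\frac s2-r)|p_s-w|^2\le g(w)+r|w|^2$, and $p_s\to w$ as $s\to\infty$. Since $h(p_s)\le g(p_s)\le g(w)$ and $h$ is l.s.c., we conclude that $h(w)\le g(w)$. $\square$

## 5. The Second-Order Equivalence

We now state the differentiability properties precisely.

- The function $f$ is *twice epi-differentiable* at $\bar x$ for $\bar v$ if $\Delta^2_{\bar x,\bar v,t}f$ epi-converges, as $t\searrow0$, to a proper function $f''_{\bar x,\bar v}$. It is *strictly* so if $\Delta^2_{x,v,t}f$ has such a limit as $t\searrow0$ and $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$ with $f(x)\to f(\bar x)$.
- A mapping $T$ is *proto-differentiable* at $\bar x$ for $\bar v$ if the graph of $\Delta_{\bar x,\bar v,t}T$ converges as $t\searrow0$. The limit is the graph of the proto-derivative $T'_{\bar x,\bar v}$. It is *strictly* so if the graph of $\Delta_{x,v,t}T$ converges as $t\searrow0$ and $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}T$.

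In each case, convergence means that the same limit is obtained along every sequence of the indicated kind.

**Theorem 5.1** [10, Thm. 6.1]. *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be prox-regular at $\bar x$ for $\bar v$ with constants $\varepsilon$ and $r$, and let $T=T_\varepsilon$. Then, at $\bar x$ for $\bar v$:*

(a) *twice epi-differentiability of $f$ is equivalent to proto-differentiability of $T$;*

(b) *strict twice epi-differentiability of $f$ is equivalent to strict proto-differentiability of $T$.*

*Whenever the properties in* (a) *or* (b) *hold, $T'_{\bar x,\bar v}=\partial\big[\frac12f''_{\bar x,\bar v}\big]$.*

**Proof.** Let $f_0$ be the truncation from Section 2. By (1.4), pairs in $\operatorname{gph}T$ satisfy (2.3) with $s=r$. Hence $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}T$. In particular, pairs in $\operatorname{gph}T$ near $(\bar x,\bar v)$ have $x\in K$, and by (1.4) they lie in $G_r(f_0)$. Together with Lemma 2.1, this shows that

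$$\text{for each }s\ge r,\text{ the sets }\operatorname{gph}T\text{ and }G_s(f_0)\text{ agree near }(\bar x,\bar v).\tag{5.1}$$

We treat (a) and (b) together. Call a sequence $(x_k,v_k,t_k)$ *admissible* if $t_k\searrow0$ and

- in case (a), $(x_k,v_k)=(\bar x,\bar v)$ for all $k$;
- in case (b), $(x_k,v_k)\to(\bar x,\bar v)$ in $\operatorname{gph}T$.

Because $f(x_k)\to f(\bar x)$ automatically, these are the sequences in the definitions for both $f$ and $T$, up to finitely many terms. For an admissible sequence and large $k$, put

$$g_k=\tfrac12\Delta^2_{x_k,v_k,t_k}f_0,\qquad\Gamma_k=\operatorname{gph}\Delta_{x_k,v_k,t_k}T=t_k^{-1}\big[\operatorname{gph}T-(x_k,v_k)\big].$$

Then $g_k\in\mathcal F_r$ by (5.1). The epigraphs of $g_k$ and $\frac12\Delta^2_{x_k,v_k,t_k}f$ are the inverse images of $\operatorname{epi}f_0$ and $\operatorname{epi}f$ under

$$(\xi,\alpha)\mapsto\big(x_k+t_k\xi,\ f(x_k)+t_k\langle v_k,\xi\rangle+t_k^2\alpha\big).$$

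They therefore agree on any given bounded set for large $k$, so the truncation has no effect on epi-limits.

**Claim.** *If $g_k$ epi-converges to $g$ along an admissible sequence, then $\Gamma_k$ converges, and*

$$\lim_k\Gamma_k=G_s(g)=\operatorname{gph}\partial g\quad\text{for every }s\ge r.$$

*Proof of the Claim.* Substitution in (2.1) gives $G_s(g_k)=t_k^{-1}[G_s(f_0)-(x_k,v_k)]$. For each $s\ge r$, by (5.1), this set agrees with $\Gamma_k$ on any given bounded set for large $k$. Lemma 4.2 thus becomes

$$\limsup_k\Gamma_k\subset G_s(g)\subset\liminf_k\Gamma_k.$$

Hence the sets $G_s(g)$, $s\ge r$, all equal the closed set $D=\lim_k\Gamma_k$.

Clearly $D\subset\operatorname{gph}\partial_pg$. Conversely, if $v\in\partial_pg(x)$, the inequality in (2.1) holds for $x'$ in some ball around $x$, for all large $s$. Once $s$ is large enough, its right side is below $-\frac r2|x'|^2$ everywhere outside that ball, so it holds there too. Thus $\operatorname{gph}\partial_pg=D$. As $D$ is closed, $\operatorname{gph}\partial g=D$ as well. This proves the Claim.

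*Necessity.* If $f$ has the property in (a) or (b), then $g_k$ epi-converges to $g=\frac12f''_{\bar x,\bar v}$ along every admissible sequence. By the Claim, $\Gamma_k\to\operatorname{gph}\partial g$ along every such sequence. This gives the corresponding property of $T$ and the derivative formula.

*Sufficiency.* Suppose $\Gamma_k$ converges to the same set $D$ along every admissible sequence. By Lemma 4.1, $g_k$ has an epi-limit $g\in\mathcal F_r$ along some admissible sequence. If $h$ is the epi-limit along another, the Claim gives $G_s(g)=D=G_s(h)$ for all $s\ge r$. Lemma 4.3, applied in both directions, gives $h=g$.

Along any admissible sequence, then, every subsequence of $\{g_k\}$ has by Lemma 4.1 a further subsequence epi-converging to $g$. Hence the whole sequence epi-converges to $g$, which is proper. $\square$

**Remark 5.2.** Suppose $f$ is also subdifferentially continuous at $\bar x$ for $\bar v$, meaning that $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$. Then the graphs of $T$ and $\partial f$ agree near $(\bar x,\bar v)$, and the theorem holds with $\partial f$ in place of $T$. This is [10, Cor. 6.2].

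## 6. Smoothness of Moreau Envelopes

Although they were not needed above, the properties of

$$e_\lambda(w)=\inf_x\Big\{f(x)+\frac1{2\lambda}|x-w|^2\Big\},\qquad P_\lambda(w)=\operatorname*{argmin}_x\Big\{f(x)+\frac1{2\lambda}|x-w|^2\Big\}$$

on which the original proof rests also follow quickly from Lemma 2.1. We adopt the normalization of [10].

**Theorem 6.1** (cf. [10, Thms. 4.4, 5.2]). *Let $f$ be prox-regular at $0$ for $0$ with constants $\varepsilon$ and $r$, and suppose $f(0)=0$ and $f\ge-\frac r2|\cdot|^2$ on $\mathbb R^n$. Let $T=T_\varepsilon$ and $\lambda\in(0,1/r)$. On some open ball around $0$:*

(a) *$P_\lambda=(I+\lambda T)^{-1}$ is single-valued and Lipschitz with constant $1/(1-\lambda r)$, and $P_\lambda(0)=0$;*

(b) *$e_\lambda$ is differentiable, with Lipschitz gradient $\lambda^{-1}(I-P_\lambda)$;*

(c) *$e_\lambda+\frac r{2(1-\lambda r)}|\cdot|^2$ is convex.*

**Proof.** Put $s=1/\lambda$. A point $x$ doing at least as well as $0$ in the minimization has $f(x)\le\frac s2|w|^2$. It also obeys the estimate (4.1), which used only the quadratic lower bound. For small $w$ it therefore lies in $K$. So $f$ may be replaced by $f_0$, and $P_\lambda(w)\ne\emptyset$. By (2.2), (4.1) and Lemma 2.1, we have $P_\lambda(w)\subset(I+\lambda T)^{-1}(w)$ for small $w$.

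If $x_i\in(I+\lambda T)^{-1}(w_i)$ for $i=0,1$, then (3.1), which follows from (1.4) with the same constants, gives

$$(1-\lambda r)|x_1-x_0|^2\le\langle w_1-w_0,x_1-x_0\rangle.$$

Since also $0\in T(0)$, this proves (a).

Let $\varphi(w)=\frac12|w|^2-\lambda e_\lambda(w)$. This is the maximum over $x$ of $\langle w,x\rangle-\lambda f(x)-\frac12|x|^2$, attained at $P_\lambda(w)$. Therefore

$$\langle P_\lambda(w),w'-w\rangle\le\varphi(w')-\varphi(w)\le\langle P_\lambda(w'),w'-w\rangle.$$

By continuity of $P_\lambda$ we get $\nabla\varphi=P_\lambda$, which is (b). The function in (c) has gradient $\lambda^{-1}[(1-\lambda r)^{-1}I-P_\lambda]$. This is monotone by (a), so the function is convex. $\square$

**Remark 6.2.** The November 1994 text of [10, Thm. 4.4] gives the Lipschitz constant as $\lambda/(1-\lambda r)$. The factor $\lambda$ must be dropped, as is seen from $f=0$, where $P_\lambda=I$.
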